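# Repairing StartSet: a tight lower bound for abduction by definite programs

Claude

*Autonomous unpublished manuscript*

## Abstract

Progol5 finds the heads of its hypotheses by compiling the background knowledge into a definite program of contrapositives. Ray showed that this procedure, StartSet, is sound but incomplete. That leaves open whether a better compilation of similar cost could be complete.

This paper shows that no compilation into definite programs can be, if it is fixed before the body of the example is known. Cost is measured by the total length of the ground clauses that can fire. For ground theories of length $N$ with $A\le N$ abducibles, the worst-case cost of a sound and complete compilation is $\Theta(AN)$, which is the cost of trying every abducible in turn. The lower bound is unconditional and allows recursion, invented predicates and function symbols. On the hard theories, a sound compilation of cost $o(AN)$ solves only a vanishing fraction of an explicit set of examples.

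For function-free theories with $v\ge2$ variables per clause and an abducible predicate of arity $r\le v$, the worst-case cost over $n$ constants is $\Theta(n^{r+v})$, against $O(n^v)$ for StartSet. When $r<v$ this holds even if the abducible is used only twice.

## 1 Introduction

An Inductive Logic Programming (ILP) system that learns unobserved predicates must first decide which atoms, if assumed, would explain an example. Progol5 [MB00] does so with StartSet, which rewrites the background clauses as contrapositives and collects the candidates by querying the result. The main result of [Ray02], Theorem 3.5, is that StartSet misses some candidates. The known remedies either replace the rewriting by an abductive procedure [Ray02, RBR03] or repeat the whole deduction for each candidate. The aim of this paper is to extend that theorem from one rewriting to *every* rewriting into definite programs that is independent of the body of the example. In the worst case, no sound and complete rewriting of this kind improves on repetition by more than a constant factor.

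Section 2 defines compilations and their cost, and reviews earlier work. Section 3 proves the lower bound and derives the main results, Theorems 3.7 and 3.8. Section 4 gives a tight bound for explanations of any fixed size, shows that well-founded negation cannot reduce the number of variables a function-free compilation needs, and draws a consequence for unit propagation.

## 2 Background

This section recalls the abductive task behind Progol5 and defines the class of methods to be studied. StartSet and the copying method are then described as its cheap and its complete members. Finally, related lower bounds are discussed.

### 2.1 Abductive Tasks

Let $B$ be a definite program. The standard transformation of [Ray02] §3.2 grounds a seed example with fresh constants, giving a head $w$ and a set $D$ of body atoms. By [Ray02] Thm 3.3, the candidates for the head of the most specific hypothesis [Mug95] are the ground atoms $\alpha$ such that $B\wedge D\wedge\alpha\models w$. The set $D$ varies with the example.

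**Definition (Task).** A **task** $\langle B,w,\mathcal A,X\rangle$ consists of a definite program $B$, a ground atom $w$, a finite set $\mathcal A$ of ground **abducibles**, and a finite set $X$ of ground atoms from which example bodies are drawn. For $D\subseteq X$, an abducible $\alpha$ is an **explanation** on $D$ if $B\wedge D\wedge\alpha\models w$.

**Definition (Compilation).** A **compilation** of a task is a definite program $\Pi$ together with distinct ground atoms $\alpha^*\notin X$, one for each $\alpha\in\mathcal A$. It **returns** $\alpha$ on $D$ if $\Pi\wedge D\models\alpha^*$. It is **sound** if on every $D\subseteq X$ it returns only explanations, and **complete** if on every $D\subseteq X$ it returns all of them.

**Definition (Cost).** The **length** of a set of ground clauses is its number of atom occurrences. The **cost** of $\Pi$ is the length of the set of those ground instances of its clauses whose bodies are true in the least Herbrand model of $\Pi\cup X$.

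**Remark.** The program $\Pi$ may depend on the task in any way. It may be recursive, use new predicate and function symbols, and contain tables for order or arithmetic. It may not depend on $D$, since it could then simply list the answers. Its cost measures the clause instances that fire in a bottom-up evaluation on $X$, and is at most its length when $\Pi$ is ground.

### 2.2 StartSet

StartSet ([MB00] §2.1, [Ray02] Alg 2.6) queries the compilation

$$\mathit{Lock}=B\cup\{w^*\}\cup\{\,b_j^*\leftarrow b_0^*,b_1,\dots,b_{j-1},b_{j+1},\dots,b_t \mid (b_0\leftarrow b_1,\dots,b_t)\in B,\ 1\le j\le t\,\}$$

where starring replaces a predicate by a new one. Facts have no contrapositives here, so the rewriting does not depend on $D$. The pruning and resource bounds of the implementation can only remove answers.

If $B$ is ground, has length $N$ and has bodies of bounded length, then $\mathit{Lock}$ has cost $O(N)$. If $B$ is a fixed function-free program with at most $v$ variables per clause, the cost over $n$ constants is $O(n^v)$.

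A **proof tree** under the assumption $\alpha$ is a finite tree of ground atoms. Each node is either an *assumed* leaf labelled $\alpha$, or forms with its children a ground instance of a clause of $B\cup D$. The number of assumed leaves is the number of **uses** of $\alpha$. The next proposition is implicit in [Ray02] §3.4.

**Proposition 2.1 (Scope of StartSet).** *$\mathit{Lock}$ returns $\alpha$ on $D$ if and only if $w$ has a proof tree that uses $\alpha$ exactly once.*

*Proof.* The unstarred atoms entailed by $\mathit{Lock}\wedge D$ are those entailed by $B\wedge D$. Apart from $w^*$, each clause with a starred head has exactly one starred body atom. So $\alpha^*$ is entailed exactly when there is a chain $\alpha=g_0,\dots,g_t=w$ of the following kind: each $g_{u+1}$ is the head of a ground instance of a clause of $B$ that has $g_u$ in one body position and consequences of $B\wedge D$ in the others. Such chains are precisely the branches from the assumed leaf to the root in proof trees with one use. ∎

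### 2.3 Copying

Completeness can be restored by giving each abducible its own copy of $B$. This construction is well known; see [BKNW09] Thm 1 for a propositional form and [RK13] for the use of extra arguments in Datalog.

**Proposition 2.2 (Copying).**

1. *A task with at most $A$ abducibles and a ground $B$ of length at most $N$ has a sound and complete compilation of cost at most $A(3N+5)$.*
2. *Let $B$ be a fixed function-free program with at most $v$ variables per clause, and let the abducibles be the atoms of a predicate $p$ of arity $r$. There is a function-free sound and complete compilation with at most $r+v$ variables per clause. Its cost over $n$ constants is $O(n^{r+v})$.*

*Proof.* Write $b[\alpha]$ for a new atom, the copy of $b$ belonging to $\alpha$. For each $\alpha$ take

$$\begin{array}{ll}
b_0[\alpha]\leftarrow b_1[\alpha],\dots,b_t[\alpha] & \text{for each clause } b_0\leftarrow b_1,\dots,b_t \text{ of } B\\
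b[\alpha]\leftarrow b & \text{for } b=w \text{ and for each body atom } b \text{ of } B
\end{array}$$

together with the fact $\alpha[\alpha]$ and the clause $\alpha^*\leftarrow w[\alpha]$. The copy for $\alpha$ receives $\alpha$ itself and every atom of $D$ that could occur in a proof tree of $w$, and it receives nothing outside $D\cup\{\alpha\}$. Hence $\alpha^*$ is derived exactly when $B\wedge D\wedge\alpha\models w$.

In case 1 each copy has length at most $N+2(N+1)+3$. In case 2 write $q(\bar t)[p(\bar Y)]$ as $q'(\bar t,\bar Y)$, where $\bar Y$ consists of $r$ fresh variables. One set of clauses then serves all abducibles. ∎

### 2.4 Known Lower Bounds

The incompleteness of StartSet also motivates the HAIL system [RBR03], which generalises Progol5 by means of abductive logic programming. The counter-examples in that line of work concern the particular program $\mathit{Lock}$.

In the ground case, an explanation is a failed literal of the Horn formula $B\wedge D\wedge\neg w$. Järvisalo and Korhonen [JK14] rule out detecting failed literals in time $O(N^{2-\delta})$, assuming the Strong Exponential Time Hypothesis. Kučera and Savický [KS20] show that making a Horn formula propagation complete may take exponentially many clauses when no new atoms are allowed. Zhao et al. [ZDK+24] bound the size of Datalog groundings from below over the tropical semiring, where using a fact twice differs from using it once.

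The closest unconditional results concern acyclic monotone circuits. Wegener [Weg82] gave functions with $N$ inputs and outputs whose monotone complexity is of order $N^2/\log N$. They are essentially the case $v=1$ of the functions in section 3.2. Alon and Boppana [AB87], improving on Razborov [Raz85], proved that detecting cliques of fixed size $s$ needs $\Omega(n^s/\log^s n)$ gates. For complete non-recursive compilations with $A=N$, these results would give the bound of Theorem 3.7 up to logarithmic factors. A recent monotone bound for orthogonal vectors [CLSS26] loses an arbitrarily small amount in the exponent.

The bound below loses only a constant factor, and covers recursive and partially complete programs. Its proof borrows random colourings and sunflowers from [Raz85, AB87], fractional charging from [Weg82], and the counting of bottlenecks from [Hak95]. The ownership argument of section 3.4, which avoids the logarithmic loss, appears to be new.

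## 3 The Cost of Completeness

This section proves that copying is optimal in the worst case. Section 3.1 explains the idea and section 3.2 defines the hard theories. Section 3.3 shows that every solved example gives rise to a path through the compilation. Section 3.4 shows that each clause can account for few of these paths, and section 3.5 states the consequences for Progol5.

### 3.1 Motivation

**Example 3.1 (Set Menu).** A diner has eaten a set menu, and the task is to abduce the restaurant visited.

$$B=\left\{\begin{array}{l}
\mathit{setMenu}\leftarrow \mathit{goTogether}(C_1,C_2),\ \mathit{main}(C_1),\ \mathit{side}(C_2).\\
\mathit{main}(C)\leftarrow \mathit{visit}(Y),\ \mathit{servesMain}(Y,C).\\
\mathit{side}(C)\leftarrow \mathit{visit}(Y),\ \mathit{servesSide}(Y,C).
\end{array}\right.$$

The body of the example says which dishes go together and where they are served. With $n$ restaurants and dishes, $\mathit{Lock}$ has cost $O(n^2)$, but it returns nothing because $\mathit{visit}$ is needed twice. Copying has cost $O(n^3)$. Theorem 3.8 will show that every sound and complete compilation has cost $\Omega(n^3)$.

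Informally, a fact $\mathit{goTogether}(c_1,c_2)$ is shared by all restaurants, while the answer $\mathit{visit}^*(a)$ belongs to one. Every derivation must somewhere pass from a shared atom to a private one. The proof gives "private" a meaning under which one step of the program can serve, on average, only a bounded number of triples $(a,c_1,c_2)$.

### 3.2 Hard Theories

**Notation.** Fix positive integers $r,v,m,n$, and write $[n]=\{1,\dots,n\}$. Throughout, $\mathbf a$ ranges over $[m]^r$ and $\mathbf c$ over $[n]^v$. Put

$$X=\{z(\mathbf c)\mid \mathbf c\in[n]^v\}\cup\{x_{ij}(a,c)\mid i\in[r],\ j\in[v],\ a\in[m],\ c\in[n]\}$$

and let the abducibles be the atoms $p(\mathbf a)$.

**Definition (Test).** The **test** $T(\mathbf a,\mathbf c)$ is the set

$$\{z(\mathbf c)\}\cup\{x_{ij}(a_i,c_j)\mid i\in[r],\ j\in[v]\}.$$

A set $D\subseteq X$ **supports** $\mathbf a$ if $T(\mathbf a,\mathbf c)\subseteq D$ for some $\mathbf c$. A compilation **solves** $T(\mathbf a,\mathbf c)$ if it returns $p(\mathbf a)$ on it.

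There are $m^rn^v$ tests, each of $rv+1$ atoms. Since $T(\mathbf a,\mathbf c)$ contains just one atom of each predicate $x_{ij}$, it supports $\mathbf a$ and no other tuple.

The theory $\mathit{Grid}_{r,v}$ consists of the clauses

$$\begin{array}{ll}
\mathit{row}_i(Y_i)\leftarrow p(Y_1,\dots,Y_r) & i\in[r]\\
\mathit{col}_{ij}(C)\leftarrow \mathit{row}_i(Y),\ x_{ij}(Y,C) & i\in[r],\ j\in[v]\\
w\leftarrow z(C_1,\dots,C_v),\ \bigwedge_{i\in[r],\,j\in[v]}\mathit{col}_{ij}(C_j).
\end{array}$$

For $r<v$ the theory $\mathit{Twice}_{r,v}$ consists of the clauses below. Here $\mathit{fwd}_0$ stands for $p$, and $Y_{i..j}$ abbreviates the possibly empty list $Y_i,\dots,Y_j$, and similarly for $C$.

$$\begin{array}{ll}
\mathit{fwd}_i(C_{1..i},Y_{i+1..r})\leftarrow \mathit{fwd}_{i-1}(C_{1..i-1},Y_{i..r}),\ \bigwedge_{j\le i}x_{ij}(Y_i,C_j) & 1\le i\le r\\
\mathit{bwd}_r(Y_{1..r-1},C_{r+1..v})\leftarrow p(Y_{1..r}),\ \bigwedge_{j>r}x_{rj}(Y_r,C_j)\\
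\mathit{bwd}_i(Y_{1..i-1},C_{i+1..v})\leftarrow \mathit{bwd}_{i+1}(Y_{1..i},C_{i+2..v}),\ \bigwedge_{j>i}x_{ij}(Y_i,C_j) & 1\le i<r\\
w\leftarrow z(C_{1..v}),\ \mathit{fwd}_r(C_{1..r}),\ \mathit{bwd}_1(C_{2..v}).
\end{array}$$

Both theories are non-recursive. The clauses of $\mathit{Grid}_{r,v}$ have at most $\max(r,v,2)$ variables. In $\mathit{Twice}_{r,v}$ the $\mathit{fwd}$ clauses have $r+1\le v$ variables and the others have $v$. Every proof tree of $w$ from $\mathit{Twice}_{r,v}$ uses the abducible exactly twice, once at the end of each chain.

**Lemma 3.2.** *Let $B$ be either theory and let $D\subseteq X$. Then $B\wedge D\wedge p(\mathbf a)\models w$ if and only if $D$ supports $\mathbf a$.*

*Proof.* Consider the least model of $B\cup D\cup\{p(\mathbf a)\}$. For $\mathit{Grid}$, the predicate $\mathit{row}_i$ holds of $a_i$ alone. So $\mathit{col}_{ij}(c)$ holds exactly when $x_{ij}(a_i,c)\in D$.

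For $\mathit{Twice}$, induction upwards on $i$ shows that $\mathit{fwd}_i$ holds of exactly the tuples $(c_{1..i},a_{i+1..r})$ with $x_{i'j}(a_{i'},c_j)\in D$ for all $j\le i'\le i$. Induction downwards shows that $\mathit{bwd}_i$ holds of exactly the tuples $(a_{1..i-1},c_{i+1..v})$ with $x_{i'j}(a_{i'},c_j)\in D$ for all $i\le i'\le r$ and $j>i'$.

In both theories, the body of the clause for $w$ therefore holds at $\mathbf c$ exactly when $T(\mathbf a,\mathbf c)\subseteq D$. ∎

### 3.3 Near Misses

In this section and the next, $\Pi$ is any definite program of finite cost. For $D\subseteq X$, let $M(D)$ be the least Herbrand model of $\Pi\cup D$, taken over one fixed language. Thus $D\subseteq D'$ implies $M(D)\subseteq M(D')$. Ground atoms $y_{\mathbf a}\notin X$ are given, and they are assumed to satisfy the soundness condition

$$y_{\mathbf a}\in M(D)\ \Longrightarrow\ D\text{ supports }\mathbf a\qquad\text{for all }D\subseteq X. \tag{1}$$

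Let $F=\{(\mathbf a,\mathbf c)\mid y_{\mathbf a}\in M(T(\mathbf a,\mathbf c))\}$. The aim is to bound $|F|$ in terms of the cost of $\Pi$.

**Definition (Link).** A **link** is a pair $(h,g)$ in which $h$ is the head, and $g$ a body atom, of a ground instance of a clause of $\Pi$ whose body lies in $M(X)$. The set of links is written $L$. Clearly $|L|\le\mathit{cost}(\Pi)$.

**Definition (Near Miss).** A **colouring** is a map $\chi:[v]\times[n]\to[r]$. The **near miss** $\mathit{Miss}(\mathbf a,\mathbf c,\chi)$ is obtained from $X$ by deleting

- the atom $z(\mathbf c)$, and
- for each $j\in[v]$ and each $d\in[n]\setminus\{c_j\}$, the atom $x_{ij}(a_i,d)$ with $i=\chi(j,d)$.

**Lemma 3.3.** *Let $U=\mathit{Miss}(\mathbf a,\mathbf c,\chi)$.*

1. *$T(\mathbf a,\mathbf c)\setminus U=\{z(\mathbf c)\}$.*
2. *$U$ does not support $\mathbf a$.*
3. *Suppose that $\mathbf c'\ne\mathbf c$, that $a'_i\ne a_i$, and that $\chi(j,c'_j)=i$ for every $j$ with $c'_j\ne c_j$. Then $T(\mathbf a',\mathbf c')\subseteq U$.*

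*Proof.* Part 1 holds because no deleted atom $x_{ij}(a_i,d)$ has $d=c_j$.

For part 2, $T(\mathbf a,\mathbf c)\not\subseteq U$ by part 1. If $\mathbf c'\ne\mathbf c$, choose $j$ with $c'_j\ne c_j$ and put $i=\chi(j,c'_j)$. Then $x_{ij}(a_i,c'_j)$ lies in $T(\mathbf a,\mathbf c')$ but not in $U$.

For part 3, $z(\mathbf c')\in U$ because $\mathbf c'\neq\mathbf c$. An atom $x_{i'j}(a'_{i'},c'_j)$ is deleted only if $c'_j\ne c_j$ and $i'=\chi(j,c'_j)$ and $a'_{i'}=a_{i'}$. The first two conditions force $i'=i$, and then the third fails. ∎

**Lemma 3.4 (Paths).** *For every $(\mathbf a,\mathbf c)\in F$ and every colouring $\chi$ there are atoms $y_{\mathbf a}=g_0,g_1,\dots,g_t=z(\mathbf c)$, with $t\ge1$, such that each $(g_u,g_{u+1})$ is a link and each $g_u$ lies in*

$$M(T(\mathbf a,\mathbf c))\setminus M(\mathit{Miss}(\mathbf a,\mathbf c,\chi)).$$

*Proof.* Write $T$ for the test and $U$ for the near miss. By (1) and Lemma 3.3(2), $y_{\mathbf a}\in M(T)\setminus M(U)$.

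Let $g$ be any atom of $M(T)\setminus M(U)$. If $g\in T$ then $g\in T\setminus U$, so $g=z(\mathbf c)$ by Lemma 3.3(1). Otherwise $g$ is the head of a ground instance of a clause of $\Pi$ whose body atoms all appear before $g$ in the fixpoint construction of $M(T)$. Since $g\notin M(U)$, some body atom $g'$ is outside $M(U)$. As $M(T)\subseteq M(X)$, the pair $(g,g')$ is a link.

Repeat this step, starting from $y_{\mathbf a}$. The stage of appearance decreases each time, so the process ends at $z(\mathbf c)$. Finally, $t\ge 1$ because $y_{\mathbf a}\notin X$. ∎

### 3.4 Ownership

**Definition (Sunflower).** A **pattern** is a map $\sigma:J\to[n]$, where $J$ is a *proper* subset of $[v]$, possibly empty. A tuple $\mathbf c$ **extends** $\sigma$ if $c_j=\sigma(j)$ for all $j\in J$. A **$\sigma$-sunflower** is a set of tuples extending $\sigma$ in which any two distinct members differ at every position outside $J$.

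The sunflower lemma of Erdős and Rado [ER60] states that, for $s\ge1$, any family of more than $v!\,s^v$ distinct sets of size $v$ contains $s+1$ sets whose pairwise intersections are all equal. Regard $\mathbf c$ as the set $\{(j,c_j)\mid j\in[v]\}$. The intersection of two distinct such sets is a pattern. Hence any set of more than $v!\,s^v$ tuples contains a $\sigma$-sunflower of size $s+1$ for some pattern $\sigma$.

**Definition (Ownership).** For a ground atom $g$, let $\mu(g,\mathbf a,\sigma)$ be the largest size of a $\sigma$-sunflower contained in $\{\mathbf c\mid g\in M(T(\mathbf a,\mathbf c))\}$. The tuple $\mathbf a$ **owns** $(g,\sigma)$ if

$$\mu(g,\mathbf a,\sigma)>\mu(g,\mathbf a',\sigma)\qquad\text{for all }\mathbf a'\ne\mathbf a.$$

The atom $g$ is **private** to $(\mathbf a,\mathbf c)$ if $\mathbf a$ owns $(g,\sigma)$ for some pattern $\sigma$ that $\mathbf c$ extends.

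Each pair $(g,\sigma)$ has at most one owner. From now on $\chi$ is a uniformly random colouring, and

$$K_0=\sum_{s\ge1}v!\,s^v\exp\left(-\frac{s-1}{2r^v}\right).$$

This series converges, and its sum depends only on $r$ and $v$.

**Lemma 3.5 (Capacity of a Link).** *For ground atoms $h$ and $g$, let $Q(h,g)$ be the set of pairs $(\mathbf a,\mathbf c)$ such that $h$ is private to $(\mathbf a,\mathbf c)$, $g$ is not private to $(\mathbf a,\mathbf c)$, and $g\in M(T(\mathbf a,\mathbf c))$. Then*

$$\sum_{(\mathbf a,\mathbf c)\in Q(h,g)}\Pr\big[\,g\notin M(\mathit{Miss}(\mathbf a,\mathbf c,\chi))\,\big]\ \le\ 2^vK_0 .$$

*Proof.* For each proper subset $I$ of $[v]$, let $Q_I$ contain those $(\mathbf a,\mathbf c)\in Q(h,g)$ for which $\mathbf a$ owns $(h,\mathbf c|_I)$. These sets cover $Q(h,g)$, so it suffices to bound the sum over one $Q_I$ by $K_0$.

Let $\mathcal C$ be the set of tuples $\mathbf c$ occurring in $Q_I$. As owners are unique, each $\mathbf c\in\mathcal C$ occurs with exactly one $\mathbf a$, written $\mathbf a(\mathbf c)$. Let $s(\mathbf c)\ge1$ be the largest size of a sunflower, with any pattern, that contains $\mathbf c$ and lies in $\mathcal C$. The tuples with $s(\mathbf c)=s$ contain no sunflower of size $s+1$, so

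$$|\{\mathbf c\in\mathcal C\mid s(\mathbf c)=s\}|\le v!\,s^v. \tag{2}$$

Fix $\mathbf c\in\mathcal C$, and put $\mathbf a=\mathbf a(\mathbf c)$ and $s=s(\mathbf c)$. Take a $\sigma$-sunflower $P\subseteq\mathcal C$ of size $s$ containing $\mathbf c$, and let $J$ be the domain of $\sigma$.

**Claim.** There are pairs $(\mathbf a^1,\mathbf c^1),\dots,(\mathbf a^t,\mathbf c^t)$, with $t\ge(s-1)/2$, such that

- $\mathbf a^u\ne\mathbf a$ and $\mathbf c^u\ne\mathbf c$ and $g\in M(T(\mathbf a^u,\mathbf c^u))$ for every $u$, and
- the tuples $\mathbf c^u$ are distinct and form a $\sigma$-sunflower.

Suppose first that at least $s/2$ members $\mathbf c'$ of $P$ have $\mathbf a(\mathbf c')\ne\mathbf a$. The corresponding pairs $(\mathbf a(\mathbf c'),\mathbf c')$ lie in $Q(h,g)$, and so have the required properties.

Otherwise at least $(s+1)/2$ members have $\mathbf a(\mathbf c')=\mathbf a$, which gives $\mu(g,\mathbf a,\sigma)\ge(s+1)/2$. Now $\mathbf c$ extends $\sigma$ and $g$ is not private to $(\mathbf a,\mathbf c)$, so $\mathbf a$ does not own $(g,\sigma)$. Hence some $\mathbf a'\ne\mathbf a$ has $\mu(g,\mathbf a',\sigma)\ge(s+1)/2$. Take a sunflower witnessing this, discard $\mathbf c$ if it is present, and pair each remaining tuple with $\mathbf a'$. This proves the claim.

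For each $u$ choose a position $i_u$ at which $\mathbf a^u$ differs from $\mathbf a$. Let $\mathcal E_u$ be the event that $\chi(j,c^u_j)=i_u$ for all $j\notin J$. Each $\mathcal E_u$ has probability at least $r^{-v}$. The events are independent, because the sunflower property makes the sets $\{(j,c^u_j)\mid j\notin J\}$ pairwise disjoint.

The tuples $\mathbf c^u$ and $\mathbf c$ agree on $J$. So if $\mathcal E_u$ occurs, Lemma 3.3(3) gives $T(\mathbf a^u,\mathbf c^u)\subseteq\mathit{Miss}(\mathbf a,\mathbf c,\chi)$, and hence $g\in M(\mathit{Miss}(\mathbf a,\mathbf c,\chi))$. Therefore

$$\Pr\big[\,g\notin M(\mathit{Miss}(\mathbf a,\mathbf c,\chi))\,\big]\le\exp(-t\,r^{-v})\le\exp\left(-\frac{s-1}{2r^v}\right).$$

Summing over $\mathcal C$ with the help of (2) gives at most $K_0$. ∎

**Theorem 3.6 (Counting Bound).** *Put $K(r,v)=2^v(1+K_0)$. Every definite program satisfying (1) has*

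$$|F|\le K(r,v)\cdot\mathit{cost}(\Pi).$$

*Proof.* The cost may be assumed finite. Let $F_0$ contain the pairs $(\mathbf a,\mathbf c)\in F$ to which $z(\mathbf c)$ is private. A tuple $\mathbf c$ extends fewer than $2^v$ patterns, so it occurs in fewer than $2^v$ pairs of $F_0$. By Lemma 3.4, if $\mathbf c$ occurs in $F$ then $z(\mathbf c)$ is the second component of a link. Hence $|F_0|\le2^v|L|$.

Now let $(\mathbf a,\mathbf c)\in F\setminus F_0$. For the empty pattern, $\mu(y_{\mathbf a},\mathbf a,\emptyset)\ge1$. For $\mathbf a'\ne\mathbf a$ no test $T(\mathbf a',\mathbf c')$ supports $\mathbf a$, so $\mu(y_{\mathbf a},\mathbf a',\emptyset)=0$ by (1). Thus $y_{\mathbf a}$ is private to $(\mathbf a,\mathbf c)$, whereas $z(\mathbf c)$ is not.

For every $\chi$, the path of Lemma 3.4 therefore contains a link $(h,g)$ from a private atom to one that is not private. This link satisfies $(\mathbf a,\mathbf c)\in Q(h,g)$ and $g\notin M(\mathit{Miss}(\mathbf a,\mathbf c,\chi))$. By the union bound,

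$$1\le\sum_{\substack{(h,g)\in L\\ (\mathbf a,\mathbf c)\in Q(h,g)}}\Pr\big[\,g\notin M(\mathit{Miss}(\mathbf a,\mathbf c,\chi))\,\big].$$

Sum this over $F\setminus F_0$, exchange the sums, and apply Lemma 3.5. The result is $|F\setminus F_0|\le2^vK_0|L|$. Adding the bound for $F_0$ and using $|L|\le\mathit{cost}(\Pi)$ completes the proof. ∎

**Remark.** Any set of ground instances of $\Pi$ also satisfies (1). So the bound still holds if one proof is chosen for each member of $F$, and only the instances used in those proofs are counted.

### 3.5 Relation to Progol5

The two main results now follow by choosing the parameters.

**Theorem 3.7 (Incompleteness of All Cheap Compilations).** *There is an absolute constant $\varepsilon>0$ such that, for all integers $N\ge22$ and $1\le A\le N$, there is a task with the following properties.*

1. *$B$ is ground and non-recursive, has length at most $N$, and has at most five atoms in each body. There are at most $A$ abducibles.*
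2. *Each test has five atoms and exactly one explanation.*
3. *Every sound compilation that solves a fraction $\rho$ of the tests has cost at least $\varepsilon\rho AN$.*

*Consequently, for ground theories of length at most $N$ with at most $A$ abducibles, the worst-case cost of the best sound and complete compilation is $\Theta(AN)$.*

*Proof.* Take $r=v=2$, $n=\lfloor\sqrt{N/22}\rfloor$ and $m=\min(n,\lfloor\sqrt A\rfloor)$. Let $B$ consist of the instances of $\mathit{Grid}_{2,2}$ in which the $Y$ variables range over $[m]$ and the $C$ variables over $[n]$. No other instance can fire, so Lemma 3.2 applies to $B$.

The length of $B$ is $4m^2+12mn+6n^2\le22n^2\le N$, and there are $m^2\le A$ abducibles. This gives part 1, and Lemma 3.2 gives part 2.

By Lemma 3.2, a sound compilation satisfies (1) with $y_{\mathbf a}=p(\mathbf a)^*$. By Theorem 3.6 its cost is at least $\rho m^2n^2/K(2,2)$. Since $\lfloor x\rfloor\ge x/2$ for $x\ge1$, we have $n^2\ge N/88$ and $m^2\ge A/88$. So part 3 holds with $\varepsilon=1/(88^2K(2,2))$.

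A complete compilation has $\rho=1$, and Proposition 2.2(1) gives the matching upper bound. ∎

**Theorem 3.8 (First-Order Theories).** *Fix $v\ge2$ and $1\le r\le v$. There is a non-recursive function-free theory $B$, with at most $v$ variables per clause and an abducible predicate of arity $r$, that has the following property. Over $n$ constants, every sound compilation solving a fraction $\rho$ of the tests has cost at least*

$$\rho\,n^{r+v}/K(r,v).$$

*The best sound and complete compilation thus has cost $\Theta(n^{r+v})$. If $r<v$, then $B$ can be chosen so that every proof tree of $w$ uses the abducible exactly twice.*

*Proof.* Take $m=n$. Let $B$ be $\mathit{Twice}_{r,v}$ if $r<v$, and $\mathit{Grid}_{r,v}$ if $r=v$. Lemma 3.2 and Theorem 3.6 give the lower bound, and Proposition 2.2(2) gives the upper bound. ∎

**Remark.** Theorem 3.5 of [Ray02] is a special case. The compilation $\mathit{Lock}$ is sound and has cost $O(n^v)$, so for large $n$ it cannot be complete. Any sound definite variant of cost $O(n^v)$ solves only a fraction $O(n^{-r})$ of the tests.

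**Remark.** For $r<v$ the whole increase in cost occurs between one use and two. Explanations needing one use are found at cost $O(n^v)$, by Proposition 2.1. Finding those that need two already costs $\Omega(n^{r+v})$ in the worst case, and $O(n^{r+v})$ suffices for any number of uses.

## 4 Extensions

This section varies the problem in three ways. It first allows explanations with several atoms, then allows negation as failure in the compilation, and finally replaces definite programs by unit propagation.

### 4.1 Multiple Abducibles

Nimble2 ([Ray02] §4.2) and HAIL [RBR03] abduce sets of atoms in order to learn several clauses from one example. A **$k$-compilation** is a definite program with distinct ground atoms $\Delta^*\notin X$, one for each $k$-element set $\Delta\subseteq\mathcal A$. It is sound and complete if, for every $D\subseteq X$, it derives $\Delta^*$ from $D$ exactly when $B\wedge D\wedge\Delta\models w$.

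**Theorem 4.1.** *Fix $k\ge1$, and let $N\ge20k+2$ and $k\le A\le N$. For ground theories of length at most $N$ with at most $A$ abducibles, the worst-case cost of the best sound and complete $k$-compilation is $\Theta(A^kN)$. The implied constants depend only on $k$.*

*Proof.* For the upper bound, use the construction of Proposition 2.2 with one copy of $B$ for each $\Delta$.

For the lower bound take $r=2k$ and $v=2$. In $\mathit{Grid}_{2k,2}$ replace the $\mathit{row}$ clauses by

$$\mathit{row}_{2u-1}(Y)\leftarrow p_u(Y,Y'),\qquad \mathit{row}_{2u}(Y')\leftarrow p_u(Y,Y')\qquad(u\in[k]).$$

Ground the theory as in Theorem 3.7, with $n=\lfloor\sqrt{N/(20k+2)}\rfloor$ and $m=\min(n,\lfloor\sqrt{A/k}\rfloor)$. Its length is $4km^2+12kmn+(4k+2)n^2\le N$. The abducibles are the $km^2\le A$ atoms of $p_1,\dots,p_k$.

Put $\Delta_{\mathbf a}=\{p_u(a_{2u-1},a_{2u})\mid u\in[k]\}$. When $\Delta_{\mathbf a}$ is assumed, $\mathit{row}_i$ holds of $a_i$ alone. As in Lemma 3.2, $w$ then follows exactly when $D$ supports $\mathbf a$. Theorem 3.6, with $y_{\mathbf a}=\Delta_{\mathbf a}^*$, gives cost at least $m^{2k}n^2/K(2k,2)$. Finally, $m^2\ge A/(80k+8)$ and $n^2\ge N/(80k+8)$. ∎

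### 4.2 Negation as Failure

The restriction to definite programs is essential to the cost bound for these tasks. For $\mathit{Grid}_{2,2}$ with $m=n$, all explanations can be computed from $n$ products of $n\times n$ matrices and $O(n^3)$ further operations. Strassen's algorithm [Str69] therefore gives a Boolean circuit, and hence a ground stratified program, of size $O(n^{3.81})$.

Negation does not, however, save even one of the $r+v$ variables used in Proposition 2.2. The proof uses a parity construction in the manner of Cai, Fürer and Immerman [CFI92]. It is stated for the well-founded semantics, which includes the case of stratified programs.

**Theorem 4.2.** *Let $B$ be the theory of Theorem 3.8. Let $\Pi$ be a finite function-free normal program with fewer than $r+v$ variables in each clause. Then there is a finite set $D$ of facts for the predicates $z$ and $x_{ij}$, and there are $r$-tuples $\mathbf a,\mathbf a'$ of its constants, such that*

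1. *$p(\mathbf a)$ is an explanation on $D$ and $p(\mathbf a')$ is not, but*
2. *$p^*(\mathbf a)$ is true in the well-founded model of $\Pi\cup D$ if and only if $p^*(\mathbf a')$ is.*

*Thus $\Pi$ is unsound or incomplete.*

*Proof.* Introduce $r+v$ sorts of constants, none occurring in $\Pi$. Row sort $i\in[r]$ has a constant $a_{i,u}$ for each $u\in\mathbb F_2^v$. Column sort $j\in[v]$ has a constant $c_{j,u'}$ for each $u'\in\mathbb F_2^r$.

For a matrix $\Phi\in\mathbb F_2^{r\times v}$, let $\mathbf a(\Phi)$ be the tuple of row constants indexed by its rows, and $\mathbf c(\Phi)$ the tuple of column constants indexed by its columns. Call $\Phi$ *even* if its entries sum to $0$. Let

$$D=\{x_{ij}(a_{i,u},c_{j,u'})\mid u_j=u'_i\}\cup\{z(\mathbf c(\Phi))\mid\Phi\text{ even}\}.$$

The only tuple $\mathbf c$ related to $\mathbf a(\Phi)$ by all the $x_{ij}$ is $\mathbf c(\Phi)$. So by Lemma 3.2, $p(\mathbf a(\Phi))$ is an explanation exactly when $\Phi$ is even. Take $\mathbf a=\mathbf a(0)$ and $\mathbf a'=\mathbf a(\Psi)$ for an odd $\Psi$. This gives part 1.

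Let $\pi_\Phi$ be the permutation of constants that adds row $i$ of $\Phi$ to the indices of row sort $i$, adds column $j$ of $\Phi$ to the indices of column sort $j$, and fixes the constants of $\Pi$. It is an involution and preserves sorts.

Call $\Phi$ *safe* for a ground atom or clause if $\Phi$ is even, or if some column sort does not occur in that atom or clause. Call a set $I$ of ground atoms *invariant* if $b\in I$ implies $\pi_\Phi b\in I$ whenever $\Phi$ is safe for $b$. The converse implication then holds too, since $\Phi$ is also safe for $\pi_\Phi b$.

The set $D$ is invariant. Every $\pi_\Phi$ preserves the $x_{ij}$ facts. Each $z$ fact contains all column sorts, so only even matrices are safe for it, and these map it to another $z$ fact.

Let $S(I,I')$ consist of $D$ and the heads of all ground instances of $\Pi$ whose positive body atoms lie in $I$ and whose negated atoms lie outside $I'$. We show that $S(I,I')$ is invariant whenever $I$ and $I'$ are. Let $G$ be such an instance with head $h$, and let $\Phi$ be safe for $h$. There is a matrix $\Phi'$ that is safe for $G$ and has $\pi_{\Phi'}h=\pi_\Phi h$:

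- If $\Phi$ is safe for $G$, take $\Phi'=\Phi$.
- Otherwise $\Phi$ is odd, some column sort $j$ is absent from $h$, and all $v$ column sorts occur in $G$. As $G$ contains at most $r+v-1$ of the new constants, some row sort $i$ is absent from $G$. Flip entry $(i,j)$ of $\Phi$. The resulting $\Phi'$ is even, and it acts on $h$ as $\Phi$ does.

Now $\pi_{\Phi'}G$ is an instance of the same clause as $G$. Since $\Phi'$ is safe for each atom of $G$, the conditions on the body are preserved. Hence $\pi_\Phi h\in S(I,I')$, as required.

Let $\Gamma(I')$ be the least fixpoint of $I\mapsto S(I,I')$. The atoms true in the well-founded model form the least fixpoint of $\Gamma^2$ [VG93]. Both fixpoints are reached by finitely many iterations from the empty set, so the set of true atoms is invariant. The atom $p^*(\mathbf a)$ contains no column constant, so $\Psi$ is safe for it, and $\pi_\Psi$ maps it to $p^*(\mathbf a')$. This gives part 2. ∎

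**Remark.** Apart from the names of its constants, $D$ depends only on $r$ and $v$. Skolem constants are always fresh, so one non-ground seed example defeats all such programs at once.

### 4.3 Unit Propagation

Bessiere et al. [BKNW09] Thm 1 simulate the failed literal test by unit propagation, using one copy of the formula for each literal. The resulting quadratic growth is unavoidable, even for Horn formulae.

**Corollary 4.3.** *Take the task of Theorem 3.7 with $A=N$. Let $\psi$ be a CNF formula, possibly with auxiliary variables. Suppose that, for all $D\subseteq X$ and $\alpha\in\mathcal A$, unit propagation derives $\neg\alpha$ from $\psi\wedge D$ exactly when $B\wedge\neg w\wedge D\models\neg\alpha$. Then $\psi$ has $\Omega(N^2)$ literal occurrences.*

*Proof.* Introduce an atom $[l]$ for each literal $l$, identifying $[x]$ with $x$ for $x\in X$. For each clause $l_1\vee\dots\vee l_t$ of $\psi$ take new atoms $P_i$ and $R_i$, the facts $P_0$ and $R_{t+1}$, and the clauses

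$$P_i\leftarrow P_{i-1},[\overline{l_i}]\qquad R_i\leftarrow R_{i+1},[\overline{l_i}]\qquad [l_i]\leftarrow P_{i-1},R_{i+1}\qquad(i\in[t]).$$

This definite program has length linear in that of $\psi$. From $D$ it derives $[l]$ exactly when unit propagation derives $l$. With $\alpha^*=[\neg\alpha]$ it is a sound and complete compilation, so Theorem 3.7 applies. ∎

## 5 Conclusion

StartSet was known to miss explanations that must be used more than once. This paper has shown that every sound compilation into definite programs of comparable cost is also incomplete, provided that it is fixed before the body of the example is known. In the worst case, completeness costs as much as one copy of the background theory for each abducible, up to a constant factor. On the hard theories, a sound compilation with a smaller budget solves at most a proportional share of the tests.

The cost bounds concern definite compilations, and do not bound the running time of arbitrary abductive procedures. The constants $K(r,v)$ have not been optimised. It is also left open whether cost $\Omega(AN)$ is needed merely to decide that some explanation exists.

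## References

[AB87] N. Alon and R.B. Boppana. The monotone circuit complexity of Boolean functions. *Combinatorica*, 7(1):1–22, 1987.

[BKNW09] C. Bessiere, G. Katsirelos, N. Narodytska, and T. Walsh. Circuit complexity and decompositions of global constraints. In *Proceedings of IJCAI*, 2009. arXiv:0905.3757.

[CFI92] J.-Y. Cai, M. Fürer, and N. Immerman. An optimal lower bound on the number of variables for graph identification. *Combinatorica*, 12(4):389–410, 1992.

[CLSS26] T. Choudhury, N. Limaye, K. Sreenivasaiah, and S. Srinivasan. New and improved concrete lower bounds for orthogonal vectors. arXiv:2607.23799, 2026.

[ER60] P. Erdős and R. Rado. Intersection theorems for systems of sets. *Journal of the London Mathematical Society*, 35:85–90, 1960.

[Hak95] A. Haken. Counting bottlenecks to show monotone P ≠ NP. In *Proceedings of FOCS*, pages 36–40, 1995.

[JK14] M. Järvisalo and J.H. Korhonen. Conditional lower bounds for failed literals and related techniques. In *Proceedings of SAT*, LNCS 8561, pages 75–84, 2014.

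[KS20] P. Kučera and P. Savický. Bounds on the size of PC and URC formulas. *Journal of Artificial Intelligence Research*, 69, 2020. arXiv:2001.00819.

[MB00] S.H. Muggleton and C.H. Bryant. Theory completion using inverse entailment. In *Proceedings of ILP*, LNCS 1866, pages 130–146, 2000.

[Mug95] S.H. Muggleton. Inverse entailment and Progol. *New Generation Computing*, 13:245–286, 1995.

[Ray02] O. Ray. Nimble: a hybrid abductive-inductive learning algorithm. Report, October 2002.

[Raz85] A.A. Razborov. Lower bounds on the monotone complexity of some Boolean functions. *Soviet Mathematics Doklady*, 31:354–357, 1985.

[RBR03] O. Ray, K. Broda, and A. Russo. Hybrid abductive inductive learning: a generalisation of Progol. In *Proceedings of ILP*, LNCS 2835, pages 311–328, 2003.

[RK13] S. Rudolph and M. Krötzsch. Flag & check: data access with monadically defined queries. In *Proceedings of PODS*, pages 151–162, 2013.

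[Str69] V. Strassen. Gaussian elimination is not optimal. *Numerische Mathematik*, 13:354–356, 1969.

[VG93] A. Van Gelder. The alternating fixpoint of logic programs with negation. *Journal of Computer and System Sciences*, 47(1):185–221, 1993.

[Weg82] I. Wegener. Boolean functions whose monotone complexity is of size $n^2/\log n$. *Theoretical Computer Science*, 21(2):213–224, 1982.

[ZDK+24] H. Zhao, S. Deep, P. Koutris, S. Roy, and V. Tannen. Evaluating Datalog over semirings: a grounding-based approach. arXiv:2403.12436, 2024.
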